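\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathbb K}
\newcommand{\cL}{\mathcal L}
\newcommand{\I}{\mathbf 1}
\newcommand{\st}{\mathsf s}
\newcommand{\ct}{\mathsf c}
\newcommand{\eps}{\varepsilon}
\newcommand{\enc}{\operatorname{enc}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\Large\bf NASH EQUILIBRIA OF BERMUDAN STOPPING GAMES:\\ AN APPROXIMATION SCHEME AND ITS LIMITS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Bermudan stopping games with $m$ players and arbitrary payoffs in $[0,1]$, with no zero-sum or ordering condition. The game has $N$ steps, each of which is a public toss of a fair coin or an exercise date. Payoffs may depend on the whole path and are accessed through an oracle. We give a randomised algorithm that computes an $\eps$-Nash equilibrium at cost $(N+2)^{(m/\eps)^{O(1)}}$ per decision. For fixed accuracy and a fixed number of players, this is polynomial in the number of dates and in the dimension of the driving noise. Two lower bounds complement the result. First, subgame-perfect equilibria, and solutions of the entropy-regularised backward system, require $2^{\Omega(N)}$ oracle calls already for two players at a fixed small accuracy or temperature. Second, with $37$ players and $N\le1/\eps$, any $\eps$-Nash equilibrium requires $\exp(\eps^{-\Omega(1)})$ calls in the worst case. Both problems are PSPACE-hard when the payoffs are given by a circuit.
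\end{abstract}

\tableofcontents

\section{Introduction}

Stopping games describe contracts that several parties have the right to terminate. The basic example in finance is the game option of Kifer \cite{K}, which is a zero-sum game. The zero-sum property is lost when the parties value the same cash flow differently, as they do in incomplete markets; see K\"uhn \cite{Ku} and Hamad\`ene and Zhang \cite{HZ}. The problem is then to find randomised stopping times $\tau=(\tau^1,\dots,\tau^m)$ such that
\begin{equation}\label{intro}
\sup_{\sigma}\EE[P^i(\sigma,\tau^{-i})]\le\EE[P^i(\tau)]+\eps,\qquad i=1,\dots,m,
\end{equation}
where the payoff $P^i$ depends on the first exercise date, on the path up to that date, and on who exercises. With finitely many dates, a solution exists by backward induction. We refer to \cite{CLN} for the theory of Markovian equilibria.

Backward induction visits every state, which is out of reach in high-dimensional or path-dependent models. The sparse sampling method of Kearns, Mansour and Singh \cite{KMS} removes the dependence on the state space for general-sum games, but its cost is exponential in the horizon. For a single holder much more is known. Neural network methods work well in practice \cite{BCJ}, and Chen and Goldberg \cite{CG} proved that any fixed accuracy can be reached at a cost polynomial in the horizon.

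Our starting point is the work of Chee, Frikha and Li \cite{CFL}, continued for American options in \cite{CFL2,CFL3}. They describe randomised exercise by hazard processes and regularise the reflected backward equation by entropy. For Bermudan options and zero-sum games, and with almost no assumption on the dynamics, they show that policy improvement terminates after about as many iterations as there are dates. They also suggest an extension to market frictions, where games cease to be zero-sum. Since every iteration nests a further conditional expectation, a direct simulation of their scheme has exponential cost. We ask whether general stopping games can be solved at polynomial cost, and whether the regularised backward equation is the way to do so.

We answer both questions for payoffs in $[0,1]$ and information generated by fair coins. Let $N$ be the total number of tosses and exercise dates.
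\begin{enumerate}
\item Problem \eqref{intro} can be solved at cost $(N+2)^{(m/\eps)^{O(1)}}$ per decision (Theorem \ref{main}). The players randomise independently and need no mediator. The result extends to continuous noise that can be discretised (Corollary \ref{cont}). To our knowledge, no bound polynomial in the horizon was available for general nonzero-sum stopping games, even with two players.
\item The backward equation cannot deliver this. For two players, solving the regularised system at a fixed small temperature, or finding an approximate subgame-perfect equilibrium, needs $2^{\Omega(N)}$ oracle calls (Theorem \ref{spe}).
\item A cost exponential in a power of $1/\eps$ cannot be avoided. For $37$ players and $N\le 1/\eps$, problem \eqref{intro} needs $\exp(\eps^{-\Omega(1)})$ oracle calls and is PSPACE-hard (Theorem \ref{hard}).
\end{enumerate}

The algorithm propagates sets of payoffs, in the tradition of \cite{APS,JYC}, but it does not proceed date by date. We first show that some approximate equilibrium uses only boundedly many exercise dates on each path. The idea of keeping nonzero stopping probabilities away from zero, and of punishing a player who is the only one to stop, comes from the quitting games of Solan and Vieille \cite{SV}. We then cross the long periods without exercise by solving single-holder problems. This only describes convex hulls, and the Shapley--Folkman lemma takes us back to actual strategies.

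Known hardness results, such as \cite{DGZ}, concern stationary equilibria on explicitly listed state spaces. The difficulty in Theorem \ref{hard} is different: an $\eps$-equilibrium may behave arbitrarily on a small fraction of the paths, and any amplification of these errors would destroy the reduction. We perform arithmetic through indifference conditions, as in \cite{DGP}, and use it to run a fault-tolerant form of the prover in the protocol of \cite{LFKN,Sh92,Shen}. The memory is kept bounded by a variant of the Misra--Gries summary \cite{MG}.

These are complexity results. The exponents are large and we report no numerical experiments. The games in Theorem \ref{hard} have many exercise dates between consecutive tosses. We do not know whether that theorem holds for two players, and we claim no lower bound for zero-sum games.

\medskip\noindent\textbf{Organization of the paper.}
Section 2 fixes the model. Section 3 constructs sparse equilibria, describes the algorithm and proves its convergence. Section 4 contains the lower bounds. The Appendix proves two technical lemmas.

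\section{Tools and Notations}

A game has $N$ steps, each declared in advance to be a \emph{toss} or an \emph{exercise date}. A \emph{node} consists of a time $t\in\{0,\dots,N\}$ and the outcomes of the earlier tosses, which all players observe. A toss node has two children, an exercise node has one, and the nodes at time $N$ are leaves. We write $x_0$ for the root, $(X_t)$ for the random path, and $Qf(x)$ for the average of $f$ over the children of $x$. A binomial model with $d$ factors has $d$ tosses before each exercise date.

At an exercise node $x$ the players decide simultaneously whether to stop. If a nonempty set $A$ of them does, the game ends with payoff $P_x(A)\in[0,1]^m$. If a leaf $x$ is reached, the payoff is $P_x\in[0,1]^m$. A \emph{profile} $q$ gives at every exercise node the hazard $q^i(x)\in[0,1]$ of each player, that is, the conditional probability of stopping. Put
\[
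\pi=\prod_j(1-q^j),\qquad \pi^{-i}=\prod_{j\neq i}(1-q^j),
\]
and let $S(x)$ and $S^{-i}(x)$ be the products of $\pi$ and $\pi^{-i}$ over the strict ancestors of $x$.

Let $\st^i_x(q)$ be the expected payoff of player $i$ if he stops at $x$. Let $\ct^i_x(q,c)$ be his expected payoff if he continues and receives $c$ in case nobody stops. It is affine in $c$, with slope $\pi^{-i}$. At toss nodes we set $q=0$, $\st^i=-\infty$ and $\ct^i(0,c)=c$. The payoff $J_q$ and the best-response value $B_q$ equal $P_x$ at the leaves and satisfy
\begin{equation}\label{JB}
J^i_q=q^i\st^i(q)+(1-q^i)\ct^i(q,QJ^i_q),\qquad
B^i_q=\max\{\st^i(q),\ct^i(q,QB^i_q)\},
\end{equation}
with $0\cdot\infty=0$. The profile is an \emph{$\eps$-equilibrium} if $B^i_q(x_0)\le J^i_q(x_0)+\eps$ for all $i$. It is \emph{$\eps$-subgame-perfect} if this holds at every node. Inequalities between vectors, and additions of scalars to vectors, are coordinatewise, and $\|\cdot\|$ is the supremum norm.

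Two facts follow from \eqref{JB} by backward induction. If $b\ge P^i$ at the leaves and $b\ge\max\{\st^i(q),\ct^i(q,Qb)\}$ elsewhere, we call $b$ a \emph{supersolution}, and then $B^i_q\le b$. If $q$ and $q'$ agree strictly before a stopping time $\sigma$, then
\begin{equation}\label{cut}
|J^i_{q'}-J^i_q|(x_0)\le\EE[S(X_\sigma)\I_{\{\sigma<N\}}],\qquad
(B^i_{q'}-B^i_q)(x_0)\le\EE\big[S^{-i}(X_\sigma)(B^i_{q'}-B^i_q)^+(X_\sigma)\big].
\end{equation}

An \emph{oracle call} returns the payoffs at one node. Since a profile is too large to be printed, an algorithm receives a node $x$ and a random string, and returns $q(x)$. The string is drawn once before play and is public, so each string defines one profile. The algorithm \emph{computes an $\eps$-equilibrium} if this profile is one with probability at least $3/4$. Its \emph{cost} is the largest number of oracle calls and arithmetic operations used on one node.

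We use two known results.

\begin{theorem}[Chen and Goldberg {\cite[Corollary 2]{CG}}]\label{cg}
Let $Z_1,\dots,Z_T$ be $[0,1]$-valued functions of the history of a process. Suppose that a path can be simulated from any partial history at cost $C_1$, and that $Z_t$ can be evaluated at cost $C_2$. For $\theta,p\in(0,1)$, one can estimate $\inf_\tau\EE[Z_\tau]$ within $\theta$, with probability at least $1-p$, at cost
\[
(C_1+C_2+1)\exp(200\theta^{-2})\,T^{6/\theta}\,(1+\ln(1/p))^{6/\theta}.
\]
\end{theorem}

\begin{lem}[Shapley and Folkman, see \cite{St}]\label{sf}
Let $A_1,\dots,A_s\subset\RR^d$. Every point of $\sum_j\operatorname{conv}A_j$ can be written as $\sum_j a_j$, with $a_j\in\operatorname{conv}A_j$ for all $j$ and $a_j\in A_j$ for all but at most $d$ indices.
\end{lem}

\section{Approximation Scheme for Bermudan Games}

This section proves the main result.

\begin{theorem}\label{main}
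There is an absolute constant $C$ such that, for all $m,N\ge1$ and $\eps\in(0,1/2]$, an $\eps$-equilibrium of any $m$-player game with $N$ steps and payoffs in $[0,1]$ can be computed at cost $(N+2)^{(m/\eps)^C}$.
\end{theorem}

Throughout the section, $\gamma=\eps/12$ and $n=\lceil6\gamma^{-1}\ln(1/\gamma)\rceil+2$.

\subsection{Sparse Equilibria}

Call a node \emph{active} for $q$ if $q(x)\ne0$. Call $q$ \emph{sparse} if every path contains at most $n$ active nodes.

\begin{pro}\label{sparse}
Every game has a sparse $5\gamma$-equilibrium.
\end{pro}

\begin{proof}
\emph{Step 1: No small hazards.} Define $q$ backwards, writing $c=QJ_q$. At an exercise node, set $q=0$ if $\st^i(0)\le c^i+\gamma$ for all $i$. Otherwise let $q$ be a mixed Nash equilibrium of the one-shot game with continuation payoff $c$. Then $J^i_q+\gamma$ is a supersolution, so $B_q\le J_q+\gamma$.

At an active node we have $1-\pi\ge\gamma/2$. Indeed, $\st^i(q)$ and $\ct^i(q,c^i)$ lie within $1-\pi$ of $\st^i(0)$ and $c^i$. If $1-\pi<\gamma/2$, a player with $\st^i(0)>c^i+\gamma$ would strictly prefer to stop, and $\pi$ would vanish.

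\step{Step 2: Punishments without small hazards.} Fix $i$ and let $b=B^i_q$. We construct a profile $p_{(i)}$, in which $i$ never stops, for which $b+2\gamma$ is a supersolution. At an exercise node write $c=Qb$ and $s=\sum_{j\ne i}q^j$. If $s=0$ or $s\ge\gamma$, keep the hazards $q^j$, $j\ne i$.

Otherwise let $j\neq i$ minimise $P^i(\{j\})$ and put $\mu=P^i(\{j\})-c$. Under $q$, exactly one opponent stops with a probability in $[s-s^2,s]$, and several stop with probability at most $s^2/2$. Hence
\[
b\ge\ct^i(q,c)\ge c+s\mu-\tfrac32s^2\ge c+s(\mu-2\gamma).
\]
If $\mu\ge2\gamma$, let nobody stop; the continuation payoff is $c+2\gamma\le b+2\gamma$. If $\mu<2\gamma$, let only $j$ stop, with hazard $\gamma$; then
\[
\ct^i(p_{(i)},c+2\gamma)=c+2\gamma+\gamma(\mu-2\gamma)\le b+2\gamma .
\]
In both cases $\st^i(p_{(i)})\le\st^i(0)+\gamma\le\st^i(q)+2\gamma\le b+2\gamma$. Thus $B^i_{p_{(i)}}\le B^i_q+2\gamma$.

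\step{Step 3: Truncation.} Follow $q$ until the first node $z$ with $S(z)\le\gamma^2$. Since $S^{-i}S^{-j}\le S$ for $i\neq j$, at most one player $i$ has $S^{-i}(z)>\gamma$. If there is one, follow $p_{(i)}$ from $z$ until the probability of survival since $z$ is at most $\gamma$. At all remaining nodes nobody stops. Call this profile $q_*$.

By \eqref{cut} applied from $z$, the punished player has $B^i_{q_*}(z)\le B^i_q(z)+3\gamma$. Every other player $j$ has $S^{-j}(z)\le\gamma$. Applying \eqref{cut} at the root gives $B_{q_*}(x_0)\le B_q(x_0)+3\gamma$ and $J_{q_*}(x_0)\ge J_q(x_0)-\gamma^2$, so $q_*$ is a $5\gamma$-equilibrium. Each active node has $\pi\le e^{-\gamma/2}$, so a path contains at most $n$ of them.
\end{proof}

\subsection{Description of the Algorithm}

The construction above uses the whole tree. The algorithm will only use the existence of $q_*$. We describe a profile at a node by the vector $(1-J_q,B_q)$, for which smaller is better. Equations \eqref{JB} read
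\[
(1-J_q,B_q)(x)=T_{x,q(x)}\big(Q(1-J_q,B_q)(x)\big).
\]
The same formulas define $T_{x,q}$ as a monotone map of $[0,2]^{2m}$ into itself, which is $1$-Lipschitz for $\|\cdot\|$. Changing $q$ to $q'$ changes it by at most $2\|q-q'\|_1$. For $a\in\RR^m$, let $w\vee a$ be obtained from $w$ by taking the maximum with $a$ in the last $m$ coordinates. Then $T_{x,0}$ is the identity at a toss, and $T_{x,0}(w)=w\vee(P^i_x(\{i\}))_i$ at an exercise node.

Let $M=80m(n+1)/\gamma^2$, let $\ell$ be the least positive integer with $8mM\ell^2\le\gamma2^\ell$, and put
\begin{equation}\label{par}
R=\lceil3M\ell^32^\ell/\gamma\rceil,\qquad 1/\delta=\lceil R(\ell+8)/\gamma\rceil,\qquad k_*=R(\ell+1).
\end{equation}
The numbers $2^\ell$, $R$, $1/\delta$ and $k_*$ are bounded by a polynomial in $m/\eps$ and do not depend on $N$. Let $\lceil w\rceil_\delta$ denote upward rounding to multiples of $\delta$.

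We define lists $\cL_k(x)\subset[0,2]^{2m}\cap(\delta\mathbb Z)^{2m}$ for $k\le k_*$. Each entry carries a profile on the subtree of $x$, and ties are broken in a fixed order. The list $\cL_0(x)$ has one entry, for which nobody stops. It is $\lceil(1-P_x,P_x)\rceil_\delta$ at a leaf and $(1,\dots,1)$ elsewhere. The list $\cL_{k+1}(x)$ consists of $\cL_k(x)$ and two kinds of new entries.

\medskip\noindent\textbf{Moving entries.} Choose a path $x=y_0,\dots,y_s$ of non-leaf nodes, where $s\ge0$ and $y_0,\dots,y_{s-1}$ are exercise nodes. Choose hazards $q$ at $y_s$ that are multiples of $\delta/(2m)$, with $q=0$ if $y_s$ is a toss. Choose an entry of $\cL_k$ at each child of $y_s$, and let $\bar w$ be their average. The new entry is
\[
\big\lceil T_{y_0,0}\circ\dots\circ T_{y_{s-1},0}\circ T_{y_s,q}(\bar w)\big\rceil_\delta .
\]
Its profile waits until $y_s$, plays $q$, and continues with the profiles of the chosen entries.

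\medskip\noindent\textbf{Waiting entries.} Choose $a\in[0,2]^m\cap(\delta\mathbb Z)^m$ and a probability vector $\nu\in\RR^{2m}$ whose coordinates are multiples of $\delta/(2m)$. Let $D_a$ consist of the leaves and of the exercise nodes $y$ with $P^i_y(\{i\})>a^i$ for some $i$, and let $\tau_a$ be its hitting time. Put
\[
g(y)=\min_{w\in\cL_k(y)}\nu\cdot(w\vee a),\qquad U(y)=\min_{\tau\le\tau_a}\EE_y[g(X_\tau)],
\]
and let $w(y)$ attain the first minimum. Compute an estimate $\widehat U$ by Theorem \ref{cg}, applied to the reward $g(X_{t\wedge\tau_a})/2$. Let $\tau$ be the hitting time of $D_a\cup\{g\le\widehat U+\delta\}$. Compute a Monte Carlo estimate $\widehat w$ of $\bar w=\EE_x[w(X_\tau)\vee a]$. The new entry is
\[
u_{a,\nu}(x)=\min\{\lceil\widehat w+\delta\rceil_\delta,2\}.
\]
Its profile waits until $\tau$ and continues with the profile of $w(X_\tau)$.

\medskip
Each of the two estimates has its own block of random bits for each $(k,a,\nu)$, and this block is reused at all nodes. The algorithm selects the entry $w\in\cL_{k_*}(x_0)$ that minimises $\max_i(w_i+w_{m+i}-1)$ and returns its profile.

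\subsection{Convergence and Cost}

Let $\mathcal G$ be the event that all estimates, at all nodes, have error at most $\delta$.

\begin{lem}\label{sound}
On $\mathcal G$, the profile $q$ of any $w\in\cL_k(x)$ satisfies $(1-J_q,B_q)(x)\le w$. Waiting entries satisfy
\begin{equation}\label{wait}
u_{a,\nu}\vee a=u_{a,\nu},\qquad \nu\cdot u_{a,\nu}(x)\le U(x)+5\delta .
\end{equation}
\end{lem}

\begin{proof}
We argue by induction on $k$. For moving entries the claim follows from monotonicity. For a waiting entry, $\bar w\le u_{a,\nu}(x)\le\bar w+3\delta$. The last $m$ coordinates of the martingale $\EE[w(X_\tau)\vee a\mid X_t]$ are at least $a$. Before $\tau$, no player $i$ obtains more than $a^i$ by stopping. So this martingale dominates $(1-J_q,B_q)$ up to $\tau$, by backward induction.

Before $\tau$ we have $g>U$, hence $U=QU$. At $\tau$ we have $g\le U+2\delta$. Therefore $\nu\cdot\bar w\le U(x)+2\delta$, which gives \eqref{wait}.
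\end{proof}

The next result is the core of the argument: a number of rounds independent of $N$ suffices to match any sparse profile.

\begin{pro}\label{complete}
On $\mathcal G$, for every sparse profile $q$, the list $\cL_{k_*}(x_0)$ contains an entry $w\le(1-J_q,B_q+\gamma)(x_0)+3\gamma$.
\end{pro}

\begin{proof}
\emph{Step 1: A martingale above $B_q$.} Define $\beta$ forwards. At the root, and at the child of each active node, set $\beta=B_q+\gamma$. At other exercise nodes, pass $\beta$ unchanged to the child. For a child $y'$ of a toss node $y$, set
\[
\beta^i(y')=\beta^i(y)+\big(B^i_q(y')-B^i_q(y)\big)\I_{\{\beta^i(y)<1+\gamma\}} .
\]
By induction $B_q+\gamma\le\beta\le2$. The vector $w^*=(1-J_q,\beta)$ satisfies $w^*\ge T_{y,q(y)}(Qw^*)$ at every non-leaf node $y$, and $w^*=Qw^*$ if $y$ is not active. Thus $\beta$ is a bounded martingale on each of at most $n+1$ periods, and
\begin{equation}\label{qv}
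\EE\sum_{\text{tosses }t}\|\beta(X_{t+1})-\beta(X_t)\|_2^2\le4m(n+1).
\end{equation}
Put $e_k(x)=\min_{w\in\cL_k(x)}\|(w-w^*(x))^+\|$. This is non-increasing in $k$, at most $1$, and at most $\delta$ at the leaves. We must show that $e_{k_*}(x_0)\le3\gamma$.

\step{Step 2: Short transitions.} Call the root, the leaves, and the children of tosses and of active nodes \emph{stations}. A \emph{move} from a non-leaf station goes to the next station on the path. Imitating it by a moving entry, with rounded hazards, gives
\begin{equation}\label{short}
e_{k+1}(x)\le\EE_x[e_k(\text{next station})]+2\delta .
\end{equation}

\step{Step 3: Long transitions.} A non-leaf station is \emph{regular} if its move ends with a toss that changes $\beta$ by at most $\gamma/(4\ell)$ in norm. All other stations are \emph{singular}. A station $x$ is \emph{quiet} if every station reachable from it in fewer than $\ell$ moves, including $x$, is regular.

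Let $x$ be quiet, and let $Y$ be the set of the $2^\ell$ equally likely stations reached in $\ell$ moves. Let $X_\sigma$ be the first station, at least $\ell$ moves after $x$, that is singular or satisfies $\|\beta-\beta(x)\|\ge\gamma/4$. We claim that
\begin{equation}\label{long}
e_{k+\ell+1}(x)\le\EE_x[e_k(X_\sigma)]+(\ell+7)\delta+4m2^{-\ell}.
\end{equation}
Choose a grid point $a$ with $\beta(x)-3\gamma/4\le a\le\beta(x)-\gamma/2$. Before $\sigma$, no node is active and $\|\beta-\beta(x)\|\le\gamma/4$. At exercise nodes there, $P^i(\{i\})\le B_q^i\le\beta^i-\gamma\le a^i$. Hence $\sigma\le\tau_a$. Moreover $\beta(X_\sigma)\ge\beta(x)-\gamma/2\ge a$, so that $g(X_\sigma)\le\nu\cdot w^*(X_\sigma)+e_k(X_\sigma)$. Optional stopping and \eqref{wait} give, for $y\in Y$ and every grid vector $\nu$,
\[
\nu\cdot\big(u_{a,\nu}(y)-w^*(y)\big)\le\EE_y[e_k(X_\sigma)]+5\delta .
\]
Every probability vector is within $\delta$ of a grid vector in $\ell^1$. By the minimax theorem, some convex combination $v(y)$ of the entries $u_{a,\nu}(y)$ therefore satisfies
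\[
v(y)\le w^*(y)+\EE_y[e_k(X_\sigma)]+7\delta .
\]
By Lemma \ref{sf}, we can select one entry $u_{a,\nu(y)}(y)$ for each $y\in Y$ so that their average is within $4m2^{-\ell}$ of the average of the $v(y)$. Combine the selected entries by $\ell$ rounds of moving entries with zero hazards. Their last $m$ coordinates stay above $a$, so every map $T_{\cdot,0}$ on the way acts as the identity. The result exceeds their average by at most $\ell\delta$. Since $w^*(x)$ is the average of $w^*$ over $Y$, this proves \eqref{long}.

\step{Step 4: Counting transitions.} Start at the root. Go to $X_\sigma$ from a quiet station, and make one move from any other, until a leaf is reached. Let $K_1$ and $K_2$ be the numbers of these long and short transitions, and let $K_0$ be the number of singular stations on the path.

At most $n+2$ singular stations on a path are not due to a large toss. By \eqref{qv},
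\[
\EE K_0\le n+2+64m(n+1)\ell^2/\gamma^2\le M\ell^2 .
\]
A long transition ends at a singular station or displaces the martingale $\beta$ by at least $\gamma/4$. Using \eqref{qv} again, $\EE K_1\le2M\ell^2$. From a station that is not quiet, the path meets a singular station in fewer than $\ell$ moves with probability at least $2^{-\ell}$. Each singular station is met in this way from at most $\ell$ stations. Hence $\EE K_2\le\ell2^\ell M\ell^2$.

Apply \eqref{short} or \eqref{long} to the first $R$ transitions. By Markov's inequality and \eqref{par},
\[
e_{k_*}(x_0)\le\PP(K_1+K_2>R)+\big(\delta+R(\ell+7)\delta\big)+4m2^{-\ell}\,\EE K_1\le3\gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
On $\mathcal G$, Propositions \ref{sparse} and \ref{complete} give an entry of $\cL_{k_*}(x_0)$ with $w_i+w_{m+i}-1\le5\gamma+7\gamma=\eps$ for all $i$. By Lemma \ref{sound}, the returned profile is an $\eps$-equilibrium.

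There are at most $(N+1)2^N$ nodes and $\exp((m/\eps)^{O(1)})$ triples $(k,a,\nu)$. Given the blocks used earlier, the target of each estimate is deterministic. A failure probability $p$ per estimate with $\ln(1/p)=O(N)+(m/\eps)^{O(1)}$ therefore ensures $\PP(\mathcal G)\ge3/4$.

By Theorem \ref{cg} and Hoeffding's inequality, one list $\cL_{k+1}(x)$ then needs at most $(N+2)^{(m/\eps)^{O(1)}}$ operations, oracle calls and evaluations of $\cL_k$. The recursion has depth $k_*$, so its total cost has the same form. To obtain $q(x)$, follow the construction of the selected entry along the path from $x_0$ to $x$. This needs $O(k_*N)$ further evaluations of lists and estimates.
\end{proof}

\begin{cor}\label{cont}
Consider a game with $n_0$ exercise dates and payoffs in $[0,1]$, in which the players observe $d$ new independent uniform variables before each date. Let $\bar P$ be the payoff obtained by replacing each variable by the midpoint of its dyadic interval of length $2^{-b}$. Suppose that $\EE\max|P-\bar P|\le\eps$, where the maximum runs over players, dates, stopping sets and the terminal payoff. Then a $3\eps$-equilibrium can be computed at cost $(n_0(db+1)+2)^{(m/\eps)^C}$.
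\end{cor}

\begin{proof}
Apply Theorem \ref{main} to $\bar P$, using the first $b$ binary digits as tosses. The other digits are independent of this game and do not help a deviating player. Replacing $\bar P$ by $P$ changes every expected payoff by at most $\eps$.
\end{proof}

For example, in a Gaussian model whose payoffs are $L$-Lipschitz in the standardised increments for the $\ell^1$ norm, one may take $b=O(\ln(2+Ln_0d/\eps))$.

\section{Lower Bounds}

In the statements on PSPACE-hardness, the payoffs are rational and are computed by a Boolean circuit, and $N$ and $1/\eps$ are given in unary. The required output is only the vector $q(x_0)$ of a profile with the stated property.

\subsection{Entropy Regularised Games and Subgame Perfection}

Let $\Phi(z)=\ln\big((e^z-1)/z\big)$, with $\Phi(0)=0$. As in \cite{CFL}, $\lambda\Phi(D/\lambda)$ is the maximum of $\int_0^1(Du-\lambda\ln f(u))f(u)\,du$ over probability densities $f$. The maximiser has mean $\Phi'(D/\lambda)$. If each player pays his own entropy penalty, the regularised backward system is
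\begin{equation}\label{reg}
V^i=\ct^i+\lambda\Phi\Big(\frac{\st^i-\ct^i}{\lambda}\Big),\qquad q^i=\Phi'\Big(\frac{\st^i-\ct^i}{\lambda}\Big),\qquad \ct^i=\ct^i(q,QV^i),
\end{equation}
at exercise nodes, with $V=QV$ at tosses and $V=P$ at leaves.

\begin{theorem}\label{spe}
Consider two-player games with $N=4n$ steps in which each player prefers the other to stop, that is, $P^i(\{i\})\le P^i(\{3-i\})$. Computing a $10^{-4}$-subgame-perfect profile requires $2^{n-1}$ oracle calls in the worst case and is PSPACE-hard. The same holds for computing the hazards of a solution of \eqref{reg} within $1/4$, for any fixed $\lambda\in(0,10^{-6}]$.
\end{theorem}

\begin{proof}
\emph{Step 1: A common property.} Let $\eps=10^{-4}$. In both cases there is a process $V\le1$, with $V=QV$ at tosses and $V=P$ at leaves, such that at exercise nodes
\begin{equation}\label{loc}
\max\{\st^i,\ct^i\}-\eps\le V^i\le q^i\st^i+(1-q^i)\ct^i,\qquad\ct^i=\ct^i(q,QV^i).
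\end{equation}
For a subgame-perfect profile take $V=J_q$. For \eqref{reg}, the upper bound holds because $\int f\ln f\ge0$. The uniform densities on $[0,\lambda]$ and $[1-\lambda,1]$ give
\[
V^i\ge\max\{\st^i,\ct^i\}-\tfrac\lambda2|\st^i-\ct^i|-\lambda\ln(1/\lambda).
\]
By backward induction $|V^i|\le1$, and the lower bound in \eqref{loc} follows.

\step{Step 2: Offers.} Write $j=3-i$. An \emph{offer} $(i;\alpha,\beta)$, with $\alpha,\beta\in[1/8,1]$, is an exercise node at which $(P^i,P^j)=(\alpha,\beta)$ if only $i$ stops, and $(P^i,P^j)=(1,0)$ whenever $j$ stops. Suppose that $c=QV\ge1/16$ and $|c^i-\alpha|\ge1/32$. By \eqref{loc}, $q^j\le16\eps$. Since $\st^i-\ct^i=(1-q^j)(\alpha-c^i)$, player $i$ takes his worse action with probability at most $64\eps$. So $(V^i,V^j)$ is within $81\eps$ of $(\alpha,\beta)$ if $c^i<\alpha$, in which case we say that the offer is accepted. Otherwise $V$ is within $81\eps$ of $c$.

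\step{Step 3: Boolean gates.} Say that player $i$ carries the bit $0$ if $(V^i,V^j)$ is within $162\eps$ of $(1/4,1)$, and the bit $1$ if it is within $162\eps$ of $(1/2,3/4)$. Suppose that $i$ carries a bit at each child of a toss. Place before the toss, in backward order, the offers
\[
(i;\theta,1/8),\qquad(j;1/4,1),\qquad(i;3/4,1/2),
\]
where $\theta=5/16$ for an OR gate and $\theta=7/16$ for an AND gate. Step 2 applies to each of them. If the gate has value $0$, exactly the first two are accepted. If it has value $1$, exactly the third is accepted. In both cases $j$ now carries the value of the gate.

A game with $4n$ steps thus evaluates any AND/OR tree of depth $n$, and $q(x_0)$ reveals its value. This includes quantified Boolean formulas. It also includes the OR of $2^n$ unknown bits, which needs $2^{n-1}$ queries at success probability $3/4$.
\end{proof}

\subsection{Nash Equilibria at High Accuracy}

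The preceding proof needs correct play at exponentially unlikely nodes, so it says nothing about $\eps$-equilibria. For these we have the following result.

\begin{theorem}\label{hard}
There is $c>0$ such that, for all sufficiently small $\eps$, computing an $\eps$-equilibrium of a game with $37$ players and at most $1/\eps$ steps requires $\exp(\eps^{-c})$ oracle calls in the worst case. With $\eps$ as part of the input, the problem is PSPACE-hard.
\end{theorem}

We first explain how a game computes. A \emph{program} with $k$ registers places a vector of $[0,1]^k$ at each leaf and runs backwards in time. At a toss it averages. At an exercise node $x$ it applies one instruction $F_x$, which is an \emph{addition} or a \emph{reset}:
\[
z_j\leftarrow z_j+\kappa(\theta-z_i)^+\quad(i\neq j,\ \kappa,\theta\ge0),\qquad\text{or}\qquad z_j\leftarrow0 .
\]
The kind of instruction and the indices depend only on time. The constants may depend on the node. The next two lemmas are proved in the Appendix.

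\begin{lem}\label{machine}
Let $\Lambda\ge\max\{N+1,k+1,100\}$ bound the constants of a program with $N$ steps. There is a game with players $0,\dots,k$ and payoffs in $[-1,1]$, whose payoffs at a node are explicit functions of the data of the program there, with the following property. For every $\Lambda^{-90}$-equilibrium $q$ there is a process $z$, with the prescribed leaf values and with $z=Qz$ at tosses, such that at every exercise date
\[
\EE\|z(X_t)-F_{X_t}(z(X_{t+1}))\|_1\le1/\Lambda .
\]
If step $0$ is an addition, then also $|\Lambda^{19}q^0(x_0)-(\theta-z_i(X_1))^+|\le1/\Lambda$.
\end{lem}

Write $[z]$ for the coordinatewise projection of $z$ onto $[0,1]$.

\begin{lem}\label{compile}
Fix $d$. For $L\ge1$ and $\eta\in(0,1)$ there is $K$, polynomial in $L/\eta$, with the following property. Every $L$-Lipschitz map $f:[0,1]^d\to[0,1]^d$ is approximated by at most $K$ instructions on $2d+2$ registers, with constants at most $K$. If the first $d$ registers start at $z\in\RR^d$, and errors of total $\ell^1$ size $e$ are added during the execution, they end within $\eta+Ke$ of $f([z])$. Only the constants depend on $f$, through its values on a grid.
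\end{lem}

\begin{proof}[Proof of Theorem \ref{hard}]
\emph{Step 1: Polynomial trees.} Given $n$, let $\xi=2^r$ be the least power of two with $\xi\ge100n$, and let $\KK$ be the field with $\xi$ elements. A \emph{polynomial tree} assigns a value $u(v)\in\KK$ to each word $v$ over $\KK$ of length at most $n$. We require $u(\emptyset)\in\{0,1\}$ and, for $|v|<n$,
\begin{equation}\label{tree}
u(vj)=\psi_v(j)\quad(j\in\KK),\qquad u(v)=\phi_v(\psi_v(0),\psi_v(1)),
\end{equation}
where $\psi_v$ is a polynomial of degree at most $3$ and $\phi_v$ is a known function. Finding $u(\emptyset)$ from the leaf values is hard in two senses.

First, it needs $2^n$ queries. Take $\phi_v(s,t)=s+t$ and $\psi_v(j)=u(v)j+b_v$, with independent uniform $b_v$. This is iterated secret sharing \cite{Sh79}. Below a word of height $s$, the joint law of fewer than $2^s$ leaf values does not depend on the value of the word. Indeed, at most one child has $2^{s-1}$ or more of these leaves below it, and the value of that child is uniform. The other children are covered by induction. So the transcript of an algorithm making fewer than $2^n$ queries has the same law for $u(\emptyset)=0$ and $u(\emptyset)=1$.

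Second, it is PSPACE-hard, by the arithmetisation of \cite{Sh92,Shen}. Take a quantified CNF formula. By introducing innermost existential copies linked by cycles of implications, we may assume that each variable occurs at most three times. Its matrix then agrees on Boolean inputs with a polynomial $f_n$ of degree at most $3$ in each variable. Obtain $f_{n-1},\dots,f_0$ by applying, in one variable $\zeta$ at a time, the operators
\[
f(0)f(1),\qquad1-(1-f(0))(1-f(1)),\qquad(1-\zeta)f(0)+\zeta f(1).
\]
The first two eliminate a quantifier, and before each of them the third is applied to all free variables. All individual degrees stay at most $3$, the number $n$ is polynomial in the size of the formula, and $f_0$ is its truth value. A word $v$ defines an assignment: start from zero, and let the $s$-th letter overwrite the variable used in passing from $f_s$ to $f_{s-1}$. The value $u(v)$ of $f_{|v|}$ at this assignment satisfies \eqref{tree}.

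\step{Step 2: A recursion with four atoms.} Identify $\KK$ with $\{0,1\}^r$, so that the tree becomes binary, of depth $nr$. A \emph{symbol} is a point of $\KK^2$ or a polynomial of degree at most $3$. A \emph{state} is a vector of masses in $[0,1]$, indexed by symbols, with at most four nonzero entries.

For a vector $\mu$ of masses in $[0,1]$ with at most eight nonzero entries, let $h$ be the fourth largest point mass. Let $h_\psi\le h$ be the fourth largest mass on the graph of $\psi$. Put
\[
\tilde\mu(\psi)=\mu(\psi)+\sum_j\mu(j,\psi(j))\wedge h_\psi ,
\]
and let $h'$ be the second largest of the numbers $\tilde\mu(\psi)$. Define
\[
\mathcal C\mu(j,u)=(\mu(j,u)-h)^+,\qquad\mathcal C\mu(\psi)=(\tilde\mu(\psi)-h')^+\wedge1 .
\]
Then $\mathcal C\mu$ is a state with at most three points and one polynomial. Order statistics are $1$-Lipschitz, and two arguments have at most $16$ atoms together, so $\mathcal C$ is $34$-Lipschitz. Moreover $\mathcal C$ does not increase the \emph{score} $\mu(\psi)+\sum_j\mu(j,\psi(j))$ of any $\psi$.

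At a binary node $\omega$ whose depth is not a multiple of $r$, let $G_\omega=\mathcal C$. Otherwise $\omega$ is a word $v$, with last letter $j$ (take $j=0$ at the root). There $G_\omega$ first applies $\mathcal C$ and discards the points. It then replaces the polynomial $\psi$, of mass $c$, by the point $(j,\phi_v(\psi(0),\psi(1)))$ with mass $(c-3/\xi)^+$. Each $G_\omega$ is $2^6$-Lipschitz. At a leaf $v$ with last letter $j$, the state is a unit mass at $(j,u(v))$.

\step{Step 3: Fault tolerance.} Suppose that states $\mu(\omega)$ have these leaf values, lie in the range of $G_\omega$ elsewhere, and satisfy, for $\omega$ uniform at any given depth,
\begin{equation}\label{res}
\EE\big\|\mu(\omega)-G_\omega\big(\tfrac12\mu(\omega0)+\tfrac12\mu(\omega1)\big)\big\|\le\xi^{-14}.
\end{equation}
The state at a word $v$ has at most one atom, which is a point. Call its mass \emph{right} if its second coordinate is $u(v)$, and \emph{wrong} otherwise. Let $R_s$ and $W_s$ be the mean right and wrong masses over words of length $s$. Let $\bar\mu(v)$ be the result of $r$ exact steps of the recursion started from the states $\mu(vj)$. This map is $\xi^6$-Lipschitz with respect to the average distance between inputs, and \eqref{res} gives $\EE\|\mu(v)-\bar\mu(v)\|\le\xi^{-8}$.

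A polynomial $\psi\ne\psi_v$ agrees with $\psi_v$ at no more than three points. Its final score is thus at most $3/\xi$ plus the average wrong mass of the children. Because $3/\xi$ is subtracted at the end, the wrong mass of $\bar\mu(v)$ is at most that average.

Now suppose that the children have no wrong mass. At each step $h_{\psi_v}=h$ and $h_\psi=0$ for all other $\psi$, so the score of $\psi_v$ is preserved. The three remaining points have mass at most $1/\xi$ each. The right mass of $\bar\mu(v)$ is therefore at least the average right mass of the children minus $6/\xi$. In general, delete the wrong masses and use the Lipschitz bound. We obtain
\[
W_s\le W_{s+1}+\xi^{-8},\qquad R_s\ge R_{s+1}-6/\xi-\xi^6W_{s+1}-\xi^{-8}.
\]
The large factor $\xi^6$ is not iterated. Since $W_n=0$ and $R_n=1$,
\begin{equation}\label{root}
R_0\ge1-6n/\xi-n^2/\xi^2-n\xi^{-8}\ge0.9 .
\end{equation}

\step{Step 4: Seventeen moments.} We use the classical fact that a sparse positive measure is determined by a few moments; see \cite{DT}. Number the symbols $1,\dots,D$, and set
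\[
\enc(\mu)=\Big(\tfrac14\sum_\sigma\mu(\sigma)(\sigma/D)^l\Big)_{0\le l\le16},
\]
which lies in $[0,1]^{17}$ for every state. For a set $A$ of eight symbols and $\sigma\in A$, let
\[
p_{A,\sigma}(s)=\big(1-(s-\sigma)^2\big)\prod_{\sigma'\in A\setminus\{\sigma\}}\Big(\frac{s-\sigma'}{\sigma-\sigma'}\Big)^2 .
\]
This polynomial has degree $16$. It equals $1$ at $\sigma$, vanishes on the rest of $A$, and is nonpositive at all other integers. If $\mu$ is the average of two states, then $\mu(\sigma)=\max_A\sum_sp_{A,\sigma}(s)\mu(s)$.

The right-hand side is a maximum of linear functions of $\enc(\mu)$. Define $\dec(z)$ by evaluating these maxima at $z$, projecting onto $[0,1]$, subtracting the ninth largest entry and taking positive parts. Then $\dec(z)$ always has at most eight atoms, and $\dec\circ\enc$ is the identity on averages of two states. The Lipschitz constant of $\dec$ and its running time are polynomial in $\xi$.

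\step{Step 5: The game.} Before the toss at $\omega$, insert the instructions of Lemma \ref{compile} for $f=\enc\circ\,G_\omega\circ\dec$. This uses $36$ registers. At the root, output instead the mass of the point $(0,1)$ in register $1$, and place at time $0$ the instruction $z_2\leftarrow z_2+(1-z_1)^+$. Apply Lemma \ref{machine} with $\Lambda\ge K^2/\eta$.

Given a $\Lambda^{-90}$-equilibrium, let $z^\omega$ be the first $17$ registers at the toss $\omega$, and put $\mu(\omega)=G_\omega(\dec[z^\omega])$. After the block of $\omega$, these registers are within $\eta+K^2/\Lambda\le2\eta$ of $\enc\mu(\omega)$ in mean. This bound does not depend on errors made in other blocks. Since $z^\omega$ is the average of the outputs of the two children, \eqref{res} holds when $\eta$ is a suitable inverse power of $\xi$. By \eqref{root} and the last assertion of Lemma \ref{machine}, $\Lambda^{19}q^0(x_0)<1/2$ if and only if $u(\emptyset)=1$.

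Both $N$ and $\Lambda$ are polynomial in $n$. Rescaling the payoffs to $[0,1]$ only halves the required accuracy. An oracle call reveals at most one leaf value, and for a quantified formula all payoffs are computable in polynomial time. Both claims now follow from Step 1.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{machine}}

\step{Step 1: The payoffs.} Put $a=\Lambda^{-20}$, $h=4a\Lambda^5$ and $\eps=\Lambda^{-90}\le h^6$. Player $l\ge1$ will hold register $l$, in units of $a$, and player $0$ acts as an inspector. Let $o^l_t$ be $\Lambda^3$ times the number of resets of register $l$ at times $t,\dots,N-1$. Represent a reset of $j$ by the parameters $i=j$, $\kappa=1$, $\theta=\Lambda^3$.

At a leaf, player $l\ge1$ receives $az_l$ and the inspector receives $0$. At an exercise node at time $t$, put $H=a(o^i_{t+1}+\theta)\le h/(4\Lambda)$. If the set $A$ stops, the payoffs are as follows.
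\begin{itemize}
\item The inspector receives $0$ if $0\notin A$. Otherwise he receives $1$ if $i\in A$, and $-h$ if not.
\item A player $l\ge1$ outside $A$ receives $\kappa/\Lambda$ if $l=j$ and $0\in A$, and $0$ otherwise.
\item If $i\in A$, he receives $H-\Lambda^{-1}\I_{\{0\in A,\ i\ne j\}}$. Any other $l\ge1$ in $A$ receives $-1$.
\end{itemize}
Let $q$ be an $\eps$-equilibrium. Write $B=B_q\in[0,1]^{k+1}$, $b=QB$, $y=q^0$, $p=q^i$, and $\ct^l=\ct^l(q,b^l)$. For $l\ge1$,
\begin{equation}\label{stage}
\ct^l=\pi^{-l}b^l+\frac{\kappa y}\Lambda\I_{\{l=j\}},\qquad
\st^i-\ct^i=H-\pi^{-i}b^i-\frac y\Lambda,\qquad
\st^0=p-h(1-p),\qquad\ct^0=\pi^{-0}b^0 .
\end{equation}
Let $\rho^l=B^l-q^l\st^l-(1-q^l)\ct^l\ge0$ and $\rho=\sum_{l\ge0}\rho^l$. Since $B^l-J_q^l=\rho^l+\pi Q(B^l-J_q^l)$,
\begin{equation}\label{regret}
\EE\sum_tS(X_t)\rho(X_t)\le\Lambda\eps .
\end{equation}

\step{Step 2: Hazards are small on almost all paths.} From \eqref{stage},
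\[
q^l\le\rho^l\quad(l\ne0,i),\qquad p\le h+B^0,\qquad y(h-2p)\le\rho .
\]
If $y>h$, then $\ct^i-\st^i\ge y/(2\Lambda)$. This gives $py\le2\Lambda\rho$, and therefore $h^2<hy\le5\Lambda\rho$. Whether or not $y>h$, we have $y\st^0\le hB^0+2\Lambda\rho$, and so $(1-h)B^0\le3\Lambda\rho+\pi b^0$. Iterating from the leaves and using \eqref{regret},
\[
\EE[S(X_t)B^0(X_t)]\le6\Lambda^2\eps .
\]
Call a node \emph{good} if $\rho\le h^3$ and $B^0\le h$. At a good node $y\le h$, $p\le2h$ and $1-\pi\le4h$. Thus $S\ge1/2$ at the first bad node of a path, and
\[
\PP(\text{the path meets a bad node})\le2\Lambda\eps/h^3+12\Lambda^3\eps/h\le h^2 .
\]
For $l\ge1$ we have $B^l\le b^l+y+h$ at exercise nodes and $B^l\le h$ at leaves. Hence $\EE B^l(X_t)\le3\Lambda h$.

\step{Step 3: Good nodes execute their instruction.} At a good exercise node $p\le1/2$, so $\st^i-\ct^i\le2h^3$. If $y\ge2h^2$, then $y(h-2p)\le h^3$ forces $p\ge h/4$, and hence $\ct^i-\st^i\le4h^2$. If $y<2h^2$, then $y/\Lambda$ and $(H-\pi^{-i}b^i)^+$ both lie in $[0,4h^2]$. In either case
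\begin{equation}\label{hazard}
|y/\Lambda-(H-b^i)^+|\le4h^2+4hb^i .
\end{equation}
So, for $l\ge1$, the error $|B^l-b^l-\kappa(H-b^i)^+\I_{\{l=j\}}|$ is at most $4hb^l+\Lambda(4h^2+4hb^i)+2h^3$ at good nodes. At bad nodes it is at most $2$. Its expectation is at most $13\Lambda^2h^2\le a\Lambda^{-6}$.

\step{Step 4: Conclusion.} Put $z_l(X_t)=B^l(X_t)/a-o^l_t$. Tosses average $z$ exactly. Up to a mean error of $\Lambda^{-6}$ per register, additions are executed correctly and a reset replaces $z_j$ by $(z_j-\Lambda^3)^+$. By backward induction, $\EE[z_l(X_t)^-]\le N\Lambda^{-6}$. An addition adds at most $\Lambda^2+\Lambda z_i^-$, so a second induction gives
\[
\EE\big(z_l(X_t)-(N+1-t)\Lambda^2\big)^+\le N(1+\Lambda N)\Lambda^{-6}\le\Lambda^{-3}.
\]
Thus $\EE(z_j-\Lambda^3)^+\le\Lambda^{-3}$, and the mean $\ell^1$ error of any instruction is at most $\Lambda^{-3}+\Lambda^{-5}\le1/\Lambda$. Finally, the root is good and has $b^i\le3\Lambda h$. Dividing \eqref{hazard} by $a$ gives the last assertion. \qed

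\subsection{Proof of Lemma \ref{compile}}

We use the input registers $z_1,\dots,z_d$, output registers $o_1,\dots,o_d$, and two further registers $s$ and $u$. For $\theta\in[0,1]$ and registers $v,w$, the sequence
\[
u\leftarrow0,\qquad u\leftarrow u+(1-v)^+,\qquad w\leftarrow w+\kappa(1-\theta-u)^+
\]
adds $\kappa([v]-\theta)^+$ to $w$. Taking $w=v$, $\kappa=1$, $\theta=0$, and resetting $v$ before the last instruction, replaces $v$ by $[v]$.

Start by projecting all inputs in this way and resetting the outputs. Take a grid of $[0,1]^d$ with mesh at most $\eta/(2Ld)$. For each grid point $g$ and each $l\le d$, reset $s$, add $L\|z-g\|_1+[o_l]$ to it, and execute $o_l\leftarrow o_l+(f_l(g)-s)^+$. Without errors, this round replaces $o_l$ by $\max\{o_l,f_l(g)-L\|z-g\|_1\}$. At the end, $f_l(z)-\eta\le o_l\le f_l(z)$. Finally reset each $z_l$ and add $[o_l]$ to it.

With errors of total size $e$, the projected inputs are perturbed by $O(e)$ throughout. The registers $s$ and $u$ are reset before each use, and $o\mapsto o+(c-[o])^+$ is $1$-Lipschitz in $o$ and in $c$. Each round therefore adds $O(Le)$ to the error of the outputs. The number of rounds is polynomial in $L/\eta$. \qed

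\begin{thebibliography}{99}\small
\bibitem{APS} D. Abreu, D. Pearce and E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990).
\bibitem{BCJ} S. Becker, P. Cheridito and A. Jentzen. Deep optimal stopping. \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{CFL} D. Chee, N. Frikha and L. Li. An entropy regularized BSDE approach to Bermudan options and games. arXiv:2509.18747.
\bibitem{CFL2} D. Chee, N. Frikha and L. Li. A monotone limit approach to entropy-regularized American options. arXiv:2602.18062.
\bibitem{CFL3} D. Chee, N. Frikha and L. Li. Entropy-regularized penalization schemes and reflected BSDEs with singular generators. arXiv:2602.18078.
\bibitem{CG} Y. Chen and D. A. Goldberg. Polynomial-time algorithm for optimal stopping with fixed accuracy. \emph{Stochastic Systems} (2026). Numbering follows the version of arXiv:1807.02227 entitled \emph{Beating the curse of dimensionality in options pricing and optimal stopping}.
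\bibitem{CLN} S. Christensen, K. Lindensj\"o and B. A. Neumann. Markovian randomized equilibria for general Markovian Dynkin games in discrete time. arXiv:2307.13413.
\bibitem{DGP} C. Daskalakis, P. W. Goldberg and C. H. Papadimitriou. The complexity of computing a Nash equilibrium. \emph{SIAM J. Comput.} 39 (2009).
\bibitem{DGZ} C. Daskalakis, N. Golowich and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991.
\bibitem{DT} D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005).
\bibitem{HZ} S. Hamad\`ene and J. Zhang. The continuous time nonzero-sum Dynkin game problem and application in game options. \emph{SIAM J. Control Optim.} 48 (2010).
\bibitem{JYC} K. Judd, S. Yeltekin and J. Conklin. Computing supergame equilibria. \emph{Econometrica} 71 (2003).
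\bibitem{KMS} M. Kearns, Y. Mansour and S. Singh. Fast planning in stochastic games. \emph{Proc. UAI} (2000).
\bibitem{K} Y. Kifer. Game options. \emph{Finance Stoch.} 4 (2000).
\bibitem{Ku} C. K\"uhn. Game contingent claims in complete and incomplete markets. \emph{J. Math. Econom.} 40 (2004).
\bibitem{LFKN} C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. \emph{J. ACM} 39 (1992).
\bibitem{MG} J. Misra and D. Gries. Finding repeated elements. \emph{Sci. Comput. Programming} 2 (1982).
\bibitem{Sh79} A. Shamir. How to share a secret. \emph{Comm. ACM} 22 (1979).
\bibitem{Sh92} A. Shamir. IP = PSPACE. \emph{J. ACM} 39 (1992).
\bibitem{Shen} A. Shen. IP = PSPACE: simplified proof. \emph{J. ACM} 39 (1992).
\bibitem{SV} E. Solan and N. Vieille. Quitting games. \emph{Math. Oper. Res.} 26 (2001).
\bibitem{St} R. M. Starr. Quasi-equilibria in markets with non-convex preferences. \emph{Econometrica} 37 (1969).
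\end{thebibliography}

\end{document}
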